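# Kernelized Cumulants Form a Strict Hierarchy: No Kernel Can Replace a Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized cumulants extend the maximum mean discrepancy (MMD) and the Hilbert–Schmidt independence criterion (HSIC) from degree one to all degrees. In experiments the higher degrees give more powerful tests. We prove that this gain cannot in general be reproduced by changing the kernel.

We consider laws on $\mathbb R^p$ with an unknown centre and a random noise level, which first differ in their $m$-th moments, and we determine the order of the local sample complexity at each degree, optimized over all kernels. At degree $r<m$ it is $p^{m-(r-1)/2}$. At degree $m$ it is $p^{m/2}$, which the Gaussian kernel attains and no test can improve. In particular, the best MMD test needs $p^{m/2}$ times as many samples as a cumulant test. Closing this gap by kernel selection requires a dictionary of $\exp(p^{\Omega(1)})$ kernels. The same hierarchy holds for independence testing.

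## 1 Introduction

A difference in scale is invisible to the mean of $X$, but visible to the mean of $X^2$. More generally, the $r$-th moment of the features of a kernel $k$ is the mean embedding of the kernel $k^r$. Higher *moments* in a reproducing kernel Hilbert space (RKHS) therefore add nothing to what a change of kernel provides.

Bonnier, Oberhauser and Szabó (2023) introduced higher *cumulants* in an RKHS. They found empirically that degrees two and three outperform MMD (Gretton et al., 2012), with similar gains over HSIC (Gretton et al., 2005). Since characteristic kernels already separate all laws at degree one, the case for their construction rests largely on a question about power. Does a higher degree achieve something that no kernel achieves at a lower degree?

**Power of kernel tests.** Makigusa (2020) derived the local limit law of the degree two statistic for a given kernel. Yan and Zhang (2023) determined which moments MMD detects when dimension and sample size grow together. Their result is for smooth radial kernels with bandwidth of the order of the median distance; see also Gao and Shao (2023). Another line of work shows that MMD can be improved by regularizing with the covariance operator of the same kernel (Harchaoui et al., 2008; Balasubramanian et al., 2021; Hagrass et al., 2024).

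For classical cumulants, Frobenius norm tests are well known at order two (Li and Chen, 2012). Tang et al. (2026) study them at order $m$, and identify $p^{m/2}$ as a computational threshold for detection in spectral norm, under a low-degree conjecture.

To our knowledge, no earlier result separates a cumulant test from MMD with *every* kernel, or separates two higher degrees in this sense. The difficulty is that each single alternative has a kernel tailored to it. One needs a class of alternatives on which one cumulant test succeeds and all kernels fail.

**Contribution.** For each $m$ we give such a class, and we find the exact order of the best sample complexity at each degree (Theorem 1).

| First differing moment | Best MMD | Best of degree $\le 2$ | Best of degree $\le3$ | Best of degree $\le 4$ |
|---|---|---|---|---|
| $m=2$ | $p^2$ | $p$ | $p$ | $p$ |
| $m=3$ | $p^3$ | $p^{5/2}$ | $p^{3/2}$ | $p^{3/2}$ |
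| $m=4$ | $p^4$ | $p^{7/2}$ | $p^{3}$ | $p^2$ |

The lower bounds assume no differentiability or invariance of the kernel, which may be designed for the class and the dimension. They extend to dictionaries of kernels (Theorem 2) and to independence testing (Theorem 3).

Two estimates drive the proof. The first bounds the signal of an arbitrary kernel at a random centre, and uses dimension-free bounds for Riesz transforms. The second shows that the cancellations built into cumulants cannot remove the noise for all null laws.

**Limitations.** We measure efficiency in the sense of Pitman: the sample size tends to infinity with the dimension and the kernel fixed, and the limit is then bounded with constants independent of both. The lower bounds cover fixed kernels and the selection of one kernel from a dictionary. They do not cover kernels that are recentred or whitened using the data, or tests that combine several MMDs nonlinearly (Schrab et al., 2023; Chatterjee and Bhattacharya, 2023). The upper bound at degree $m$ uses a wide Gaussian kernel, whose cumulants are close to the classical ones. The main novelty is in the lower bounds.

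**Outline.** Section 2 sets up the statistics and the testing problem. Section 3 states the theorems and the estimates behind them. Appendix A collects technical background, and Appendix B contains the proofs.

## 2 Cumulants and local alternatives

We write $|\cdot|$ for Hilbert space norms, including the Hilbert–Schmidt norm of tensors and operators. Fix an integer $m\ge1$, a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $m,\alpha,\beta$. **They never depend on the dimension $p$ or on a kernel.** We assume $p\ge C$ throughout.

**Kernelized cumulants.** By a *kernel* we mean a continuous positive semidefinite $k:\mathbb R^p\times\mathbb R^p\to\mathbb R$ such that $k(x,x)$ grows at most polynomially. Its RKHS is $\mathcal H$ and its feature map is $\varphi(x)=k(x,\cdot)$.

For a law $\gamma$ with moments of all orders, the kernelized cumulants of Bonnier et al. (2023) are the symmetric tensors $\kappa_k^{(r)}(\gamma)\in\mathcal H^{\otimes r}$ given by the formal power series
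$$
\sum_{r\ge1}\frac{\langle\kappa^{(r)}_k(\gamma),z^{\otimes r}\rangle}{r!}=\log M_\gamma(z),\qquad M_\gamma(z)=\mathbb E_\gamma e^{\langle z,\varphi(X)\rangle}.
$$
The cross cumulants $\kappa_{k_1,k_2}^{(r_1,r_2)}$ of a law on a product space come in the same way from the joint generating function. Set
$$d_k^{(r)}(\gamma,\eta)=|\kappa_k^{(r)}(\gamma)-\kappa_k^{(r)}(\eta)|^2 .$$
Then $d^{(1)}$ is the squared MMD and $|\kappa^{(1,1)}|^2$ is HSIC. The quantity $|\kappa^{(1,2)}|^2$ is called the cross skewness independence criterion (CSIC).

**Definition 1 (Statistic of degree at most $r$).** This is a statistic
$$S=\sum_{j=1}^r d^{(j)}_{k_j}(\hat\gamma,\hat\eta),$$
where $k_1,\dots,k_r$ are arbitrary kernels and $\hat\gamma,\hat\eta$ are the empirical laws of two samples. Its test rejects when $S$ exceeds the $(1-\alpha)$-quantile of its permutation distribution.

These are the V-statistics of Bonnier et al. (2023). Nonnegative weights, including zero, can be absorbed into the kernels.

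**The testing problem.** Let $w(\tau)\propto\exp(-1/((\tau-1)(2-\tau)))$ be the standard bump density on $(1,2)$. Let $g_\tau$ be the density of $N(0,\tau I_p)$, and put
$$q=\int w(\tau)\,g_\tau\,d\tau,\qquad q_\mu=q(\cdot-\mu).$$
Thus $q_\mu$ describes Gaussian noise around $\mu$, with a noise level that varies between observations.

A symmetric tensor $U\in(\mathbb R^p)^{\otimes m}$ is *harmonic* if the polynomial $U(x)=\langle U,x^{\otimes m}\rangle$ is harmonic. These tensors form a space of dimension $\asymp p^m$. For such $U$ define
$$
h_U(x)=(-1)^m\langle U,\nabla^mq(x)\rangle=U(x)\int\tau^{-m}w(\tau)g_\tau(x)\,d\tau .
$$
Integration by parts gives
$$
\int x^{\otimes j}h_U=0\quad(0\le j<m),\qquad\int x^{\otimes m}h_U=m!\,U. \tag{1}
$$

**Definition 2 (Instance).** An *instance of order $m$* consists of a centre $\mu$ with $|\mu|\le2p$, a harmonic tensor $U$ with $|U|=1$, and a probability density $\gamma$ with
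$$\tfrac12q_\mu\le\gamma\le2q_\mu. \tag{2}$$
We write $h=h_U(\cdot-\mu)$, and $\eta_\varepsilon$ for the probability density proportional to $(\gamma+\varepsilon h)_+$.

To first order in $\varepsilon$, the laws $\gamma$ and $\eta_\varepsilon$ share their moments below order $m$, and their $m$-th moments differ by $\varepsilon\, m!\,U$.

**Definition 3 (Cost).** Observe $N$ samples from $\gamma$ and $N$ samples from $\eta_{\theta/\sqrt N}$. The *cost* of a sequence of tests is
$$
\inf\big\{\theta^2:\ \liminf_{N\to\infty}\text{power}\ge\beta\text{ for every instance}\big\}.
$$

A small difference $\varepsilon$ thus takes about $\operatorname{cost}/\varepsilon^2$ samples to detect.

## 3 The hierarchy of kernelized cumulants

For $1\le r\le m$ let
$$
\lambda(r,m)=\begin{cases}m-\dfrac{r-1}2,&r<m,\\[2mm] \dfrac m2,&r=m.\end{cases}
$$
This exponent is strictly decreasing in $r$.

### 3.1 Two-sample testing

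**Theorem 1 (No kernel can replace a degree).** For $1\le r\le m$,
$$
\inf\{\operatorname{cost}(S):S\text{ has degree at most }r\}\ \asymp\ p^{\lambda(r,m)} .
$$
For $r=m$ this order is attained by $d^{(m)}$ with the kernel $\mathrm{rbf}_\sigma(x,y)=e^{-|x-y|^2/(2\sigma^2)}$, for every $\sigma\ge\sigma_0(p,m)$. For $r<m$ it is attained by $d^{(r)}$ with a weighted sum of two such kernels. Moreover, every sequence of level $\alpha$ tests, of any form, has cost at least $cp^{m/2}$.

The lower bound changes only by a logarithmic factor when many kernels are available.

**Theorem 2 (Dictionaries of kernels).** Let $S_1,\dots,S_J$ be statistics of degree at most $r\le m$. There exist $\mu$ and $U$ as in Definition 2 with the following property. For each $i$ there is a density $\gamma_i$ satisfying (2) such that, on the instance $(\mu,U,\gamma_i)$, the test $S_i$ has limiting power below $\beta$ whenever
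$$
\theta^2\le\frac{c\,p^{\lambda(r,m)}}{(\log 8J)^C}.
$$
If $r=1$, one can take $\gamma_i=q_\mu$ for all $i$. On this instance the conclusion also holds for MMD with every radial kernel.

Thus a single sequence of alternatives defeats all $J$ MMD tests and all radial kernels of all bandwidths. It therefore also defeats an oracle that chooses among them. For $m\ge2$, a dictionary of MMD tests needs $J\ge\exp(p^c)$ to match $d^{(m)}$.

### 3.2 Independence testing

For $i=1,2$ take an instance of order $m_i$ on $\mathbb R^{p_i}$, with density $\gamma_i$ and perturbation $h_i$. Observe $N$ pairs from the density proportional to
$$\big(\gamma_1\otimes\gamma_2+\theta N^{-1/2}\,h_1\otimes h_2\big)_+ .$$
The statistic is $|\kappa^{(r_1,r_2)}_{k_1,k_2}|^2$ at the empirical law, calibrated by permuting the second coordinates. Its cost is defined as before, over all pairs of instances. Constants may now depend on both $m_1$ and $m_2$.

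**Theorem 3 (Hierarchy of cross cumulants).** For $1\le r_i\le m_i$,
$$
\inf_{k_1,k_2}\operatorname{cost}\Big(\big|\kappa^{(r_1,r_2)}_{k_1,k_2}\big|^2\Big)\ \asymp\ p_1^{\lambda(r_1,m_1)}\,p_2^{\lambda(r_2,m_2)} .
$$

**Example (CSIC against HSIC).** Take $(m_1,m_2)=(1,2)$ and $p_1=p_2=p$. To first order, the first variable affects the covariance of the second but not its mean. CSIC with wide Gaussian kernels has cost $\asymp p^{3/2}$. HSIC has cost at least $cp^{5/2}$ for every pair of kernels.

### 3.3 Signal and noise

The influence function of $\kappa_k^{(r)}$ at $\gamma$ is the *Appell tensor* $A_r(x)$ (see Anshelevich, 2004). Differentiating $\log M_\gamma$ in $\gamma$ shows that it is the symmetric tensor given by
$$
\sum_{r\ge0}\frac{\langle A_r(x),z^{\otimes r}\rangle}{r!}=\frac{e^{\langle z,\varphi(x)\rangle}}{M_\gamma(z)} . \tag{3}
$$
For a statistic as in Definition 1, let $A$ be the direct sum of the Appell tensors of its terms. Then $\mathbb E_\gamma A=0$. Define the *signal* and the *noise* by
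$$
v=\int A\,h,\qquad \Sigma=\mathbb E_\gamma[A\otimes A].
$$
At a product law the right side of (3) factorizes. For independence testing we therefore have $A=A_{r_1}\otimes A_{r_2}$, and
$$
v=v_1\otimes v_2,\qquad\Sigma=\Sigma_1\otimes\Sigma_2. \tag{4}
$$

**Lemma 1 (Local power).** In either testing problem, if $\Sigma\neq0$ then the power converges as $N\to\infty$. The limit is below $\beta$ if $\theta^2|v|^2\le c|\Sigma|$, and above $\beta$ if $\theta^2|v|^2\ge C|\Sigma|$.

It remains to compare $|v|^2$ with $|\Sigma|$. The next three propositions concern a single term $d^{(r)}_k$, where $1\le r\le m$ and $k$ is not constant. Define
$$
F(\mu)=\int\varphi\,q_\mu,\qquad \Phi=\varphi-F(\mu),\qquad K_\mu(x,y)=\langle\Phi(x),\Phi(y)\rangle,
$$
$$
\rho(\mu)=\|K_\mu\|_{L^{2r}(q_\mu\otimes q_\mu)} .
$$
The function $\rho$ is continuous, and it is positive because $q_\mu$ has full support. Let $\nu$ be the law on $\mathbb R^p$ with density proportional to $e^{-|\mu|}$.

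**Proposition 1 (Every kernel has a weak signal).** There is a measurable function $V(\mu,U)$ such that $|v|^2\le V(\mu,U)\rho(\mu)^r$ for all $\gamma$ satisfying (2), and
$$
(\mathbb EV^s)^{1/s}\le Cs^C\,p^{-\lambda(r,m)}\qquad\text{for all }s\ge2 .
$$
Here $\mu\sim\nu$, and $U$ is an independent uniform unit harmonic tensor.

**Proposition 2 (The noise does not cancel).** Fix $\mu$. Every $\gamma$ satisfying (2) has $|\Sigma|\le C\rho(\mu)^r$, and some such $\gamma$ has $|\Sigma|\ge c\rho(\mu)^r$. If $r=1$, the choice $\gamma=q_\mu$ works.

**Proposition 3 (Optimal kernels).** Let $k=\mathrm{rbf}_\sigma$ if $r=m$, and $k=\sigma^2p^{-1/2}\,\mathrm{rbf}_\sigma+\mathrm{rbf}_{\sqrt p}$ if $r<m$. For $\sigma\ge\sigma_0(p,m)$, every instance has $\Sigma\ne0$ and $|v|^2\ge cp^{-\lambda(r,m)}|\Sigma|$.

**Remark (where the exponent comes from).** The following heuristic is not used in the proofs. A difference of order $m$ shows up in the $m$-th power of $t=\langle x-\mu,y-\mu\rangle/\sqrt p$. A kernel that does not know $\mu$ sees $t$ only through
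$$|x-y|^2\approx p(\tau+\tau')-2\sqrt p\,t,$$
where the random noise levels $\tau,\tau'$ mask it. Each power of $t$ obtained in this way costs a factor $\sqrt p$.

Centring a linear kernel yields one power of $t$ at no cost, and degree $r$ multiplies $r$ centred kernels. If $r<m$, one of these factors must supply the remaining $m-r+1$ powers. This multiplies the optimal cost $p^{m/2}$ by $p^{(m-r+1)/2}$.

## 4 Conclusion

Each degree of kernelized cumulants solves, at the optimal rate, a testing problem on which every lower degree loses a power of the dimension, whatever its kernel. In this precise sense kernelized cumulants go beyond mean embeddings. It remains open whether the same hierarchy holds in finite samples, with kernels that may depend on the sample size.

---

## A Technical background

All derivative orders that occur below are bounded in terms of $m$, so constants may depend on them.

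### A.1 Tensors

Contracting two tensors with each other, along any set of indices, gives a tensor whose norm is at most the product of their norms. By induction the same holds for several tensors, provided no tensor is contracted with itself.

Formula (3) is unchanged when $\varphi$ is replaced by $\Phi$. Expanding it gives
$$
A_r=\sum_{j=0}^r\binom rj\operatorname{Sym}\big(\Phi^{\otimes j}\otimes B_{r-j}\big),\qquad
B_i=\sum_{\pi\in P(i)}(-1)^{|\pi|}|\pi|!\ \operatorname{Sym}\bigotimes_{b\in\pi}\mathbb E_\gamma\Phi^{\otimes|b|}, \tag{5}
$$
where $P(i)$ is the set of partitions of $\{1,\dots,i\}$ and $B_0=1$. We have $|\mathbb E_\gamma\Phi^{\otimes i}|^2=\iint K_\mu^i\,\gamma\otimes\gamma$. Condition (2) therefore gives
$$
|B_i|^2\le C\|K_\mu\|^i_{L^r(q_\mu\otimes q_\mu)}\le C\rho(\mu)^i\qquad(i\le r). \tag{6}
$$

### A.2 Derivatives of the noise density

The letters $D,D'$ denote differential operators of the form $\nabla^a\Delta^b$. We call $D$ *proper* if $(a,b)\ne(0,0)$, in which case $\int Dq=0$.

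**Lemma 2.** For every Hilbert space valued $f$ of polynomial growth,
$$
\Big|\iint f(x,y)\otimes Dq(x)\otimes D'q(y)\,dx\,dy\Big|\le C\|f\|_{L^{3/2}(q\otimes q)} .
$$
Taking $D'$ to be the identity and $f$ independent of $y$ gives the same bound in one variable.

*Proof.* Write $D=\nabla^a\Delta^b$ and $D'=\nabla^{a'}\Delta^{b'}$. Fix $\tau,\tau'\in(1,2)$. The tensor $\iint f\otimes\nabla^ag_\tau\otimes\nabla^{a'}g_{\tau'}$ consists of Hermite coefficients of $f$. Its norm is at most $\sqrt{a!\,a'!}$ times the $L^2(g_\tau\otimes g_{\tau'})$ norm of the Hermite component of $f$ of degree $a+a'$.

The Ornstein–Uhlenbeck operator that multiplies degree $n$ by $2^{-n/2}$ is a contraction from $L^{3/2}$ to $L^2$ (Nelson, 1973). Since this operator is positive, the same holds for Hilbert space valued functions. The tensor therefore has norm at most $C\|f\|_{L^{3/2}(g_\tau\otimes g_{\tau'})}$.

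The heat equation gives $\Delta^bq=(-2)^b\int w^{(b)}(\tau)g_\tau\,d\tau$. Also $w^{(b)}/w\in L^3(w)$, since this ratio is a rational function with poles only at $1$ and $2$. Hölder's inequality in $(\tau,\tau')$ completes the proof. ∎

### A.3 A dimension-free bound on the divergence

For a tensor field $W$, the pointwise bound $|\operatorname{div}W|\le\sqrt p\,|\nabla W|$ loses a factor $\sqrt p$. On average this factor disappears. For a positive continuous function $u$ on $\mathbb R^p$, write
$$u_l(\mu)=\min_{|\mu'-\mu|\le l}u(\mu').$$
Then $u_l$ is positive and continuous, and $(u_l)_1=u_{l+1}$.

**Lemma 3.** For a smooth tensor field $W$ on $\mathbb R^p$ and $s\ge2$,
$$
\Big\|\frac{\operatorname{div}W}{u}\Big\|_{L^s(\nu)}\le Cs^2\,\Big\|\frac{|W|+|\nabla W|}{u_1}\Big\|_{L^s(\nu)} .
$$

*Proof.* Let $t=s/(s-1)\in(1,2]$. With respect to Lebesgue measure, the Riesz transforms satisfy
$$\Big\|\Big(\sum_i|\mathcal R_if|^2\Big)^{1/2}\Big\|_t\le2(s-1)\|f\|_t$$
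(Bañuelos and Wang, 1995; the first dimension-free bound is due to Stein, 1983).

Up to an absolute factor, this extends to $f$ with values in any Euclidean space. Indeed, apply it to $\langle f,\zeta\rangle$ for a standard Gaussian vector $\zeta$, and use $\sqrt{2/\pi}\,|B|\le(\mathbb E|B\zeta|^t)^{1/t}\le|B|$ for matrices $B$.

By duality, $(f_i)\mapsto\sum_i\mathcal R_if_i$ has norm at most $Cs$ on $L^s$. Comparing Fourier symbols gives $\operatorname{div}W=-\sum_{i,j}\mathcal R_i\mathcal R_j\partial_jW_i$. Hence
$$
\|\operatorname{div}W\|_s\le Cs^2\|\nabla W\|_s \tag{7}
$$
for compactly supported smooth fields. By density, (7) holds whenever $W$ and its weak gradient lie in $L^s$.

Now put $\chi(\mu)=\sup_{\mu'}(1-|\mu-\mu'|)_+/u(\mu')$. This function is locally Lipschitz, with $1/u\le\chi\le1/u_1$ and $|\nabla\chi|\le1/u_1$ almost everywhere. Consequently $\omega=\chi e^{-|\mu|/s}$ satisfies $|\nabla\omega|\le2e^{-|\mu|/s}/u_1$.

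We may assume that the right side of the claim is finite, and apply (7) to $\omega W$. The two extra terms $\nabla\omega\cdot W$ and $\nabla\omega\otimes W$ have norm at most $|\nabla\omega||W|$, and the claim follows. ∎

## B Proofs

### B.1 Proof of Proposition 1

For $1\le j\le r$ define
$$
Q_j(\mu)=\Big|\int\Phi(x)^{\otimes j}\otimes\nabla^mq_\mu(x)\,dx\Big|^2
=\iint K_\mu(x,y)^j\,\big\langle\nabla^mq_\mu(x),\nabla^mq_\mu(y)\big\rangle\,dx\,dy .
$$
This is the trace of a $p^m\times p^m$ matrix whose norm is at most $C\rho^j$, by Lemma 2. Hence
$$
Q_j\le Cp^{m/2}\rho^j. \tag{8}
$$
The main task is to improve $p^{m/2}$ to $p^{(j-1)/2}$ when $j<m$, on average over $\mu$.

**Step 1: bounds on average.** For a tensor field $W(\mu)$, write $W=O_*(\rho^j)$ if, for every integer $l\ge0$,
$$
\big\||W|/\rho_l^{\,j}\big\|_{L^s(\nu)}\le C_l\,s^{C_l}\qquad\text{for all }s\ge2 .
$$
Here $\rho_l$ is as in Section A.3, and $C_l$ is independent of $p$ and $k$. We use three rules.

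**(a)** Such bounds can be added. By Hölder's inequality they can also be multiplied, with the exponents $j$ adding.

**(b)** If $\nabla^iW=O_*(\rho^j)$ for $0\le i\le n$, then $\operatorname{div}^nW=O_*(\rho^j)$. This follows by applying Lemma 3 $n$ times, since $\operatorname{div}$ and $\nabla$ commute.

**(c)** The function $\bar\rho(\mu):=\|K_\mu\|_{L^{3r/2}(q_\mu\otimes q_\mu)}$ is $O_*(\rho)$.

To prove (c), let $|\mu-\mu'|\le l$. The kernel $K_\mu$ is obtained by centring $K_{\mu'}$ in both variables under $q_\mu$. Hence $\bar\rho(\mu)\le4\|K_{\mu'}\|_{L^{3r/2}(q_\mu\otimes q_\mu)}$. By convexity of $(a,b)\mapsto a^4/b^3$,
$$\int q_\mu^4/q_{\mu'}^3\le\int w(\tau)e^{6l^2/\tau}d\tau\le e^{6l^2}.$$
Hölder's inequality with exponents $4/3$ and $4$ now gives $\bar\rho(\mu)\le C_l\,\rho(\mu')$. Thus $\bar\rho\le C_l\,\rho_l$ pointwise.

**Step 2: derivatives of the centred kernel.** Fix $x,y$ and differentiate in $\mu$. The function $K=K_\mu(x,y)$ is the restriction to the diagonal $\mu_1=\mu_2=\mu$ of the smooth function
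$$
\Gamma(\mu_1,\mu_2)=\langle\varphi(x)-F(\mu_1),\ \varphi(y)-F(\mu_2)\rangle .
$$
Derivatives along the diagonal are $\nabla=\nabla_1+\nabla_2$ and $\Delta=\Delta_1+\Delta_2+2\nabla_1\!\cdot\!\nabla_2$. Up to the order of indices, each $\nabla^a\Delta^bK$ with $(a,b)\neq(0,0)$ is thus a sum of at most $C$ terms
$$
D_1D'_2\,(\nabla_1\!\cdot\!\nabla_2)^n\,\Gamma\,\big|_{\mu_1=\mu_2=\mu},
$$
where the subscript names the variable. There are four types of term.

*Type I: $n=0$ and exactly one of $D,D'$ is proper.* If $D$ is the proper one, the term equals $\pm\int K_\mu(x',y)\,Dq_\mu(x')\,dx'$. By Lemma 2 its norm is at most $CE(y)$, where
$$E(y)=\|K_\mu(\cdot,y)\|_{L^{3/2}(q_\mu)}.$$
In the other case the bound is $CE(x)$.

*Type II: $n=0$ and both are proper.* The term equals $\pm\iint K_\mu\,Dq_\mu\otimes D'q_\mu$, which does not depend on $x,y$. By Lemma 2 its norm is at most $C\bar\rho$. Its gradient is a sum of two terms of the same type. By (b) and (c), the term and all its iterated divergences are $O_*(\rho)$.

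*Type III: either $n\ge2$, or $n=1$ and at least one of $D,D'$ is proper.* We use the identities
$$
\nabla_1\!\cdot\!\nabla_2=\nabla\!\cdot\!\nabla_1-\Delta_1=\nabla\!\cdot\!\nabla_2-\Delta_2 .
$$
Replace every factor $\nabla_1\!\cdot\!\nabla_2$ by one of these two expressions. If $n\ge2$, use each at least once. If $n=1$, use the first when $D'$ is proper and the second otherwise.

Every resulting monomial then differentiates both variables, even when its factors $\nabla$ are omitted. On the diagonal those factors act as divergences. The term is therefore a signed sum of Type II terms and their iterated divergences. It does not depend on $x,y$, and it is $O_*(\rho)$.

*Type IV: $n=1$ and neither is proper.* This is $T(\mu):=|\nabla F(\mu)|^2$, and it occurs only in $\Delta K$. It is the trace of a $p\times p$ matrix of Type II, so $T\le C\sqrt p\,\bar\rho$. Its gradients of positive order are sums of Type III terms.

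Let $R(\mu)$ be $\bar\rho(\mu)$ plus the sum of the norms of all terms of Types II and III of total order at most $2m$. Set $Z=|K|+E(x)+E(y)+R$. Then
$$
R=O_*(\rho),\qquad \|Z^j\|_{L^{3/2}(q_\mu\otimes q_\mu)}\le(4R)^j\quad(j\le r). \tag{9}
$$
For derivatives of total order at most $2m$ we have shown
$$
|\nabla^a\Delta^bK|\le CZ\ \ \text{if }(a,b)\ne(0,1),\qquad|\Delta K-2T|\le CZ,
$$
$$
T\le C\sqrt p\,R,\qquad|\nabla^iT|\le CR\ \ \text{if }i\ge1 .
$$

**Step 3: derivatives of its powers.** By the Leibniz rule, $\nabla^a\Delta^b(K^j)$ is a sum of products of $j$ factors $\nabla^{a'}\Delta^{b'}K$, with contractions only between different factors. Each factor $\Delta K$ is at most $C\sqrt p\,Z$, and every other factor is at most $CZ$.

All $j$ factors can equal $\Delta K$ only if $(a,b)=(0,j)$, and that product has coefficient $j!$. Define
$$
H_{a,b}=\begin{cases}\nabla^a\Delta^b(K^j),&(a,b)\ne(0,j),\\ \Delta^j(K^j)-j!\,(2T)^j,&(a,b)=(0,j).\end{cases}
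$$
For derivatives of total order at most $2m$, we obtain
$$
|\nabla^i(T^j)|\le Cp^{(j-1)/2}R^j\quad(i\ge1),\qquad|\nabla^iH_{a,b}|\le Cp^{(j-1)/2}Z^j\quad(i\ge0). \tag{10}
$$
The first bound holds because each term has at most $j-1$ undifferentiated factors $T$. It also controls the subtracted term in $\nabla^iH_{0,j}$ for $i\ge1$. For $i=0$ we used $|(\Delta K)^j-(2T)^j|\le Cp^{(j-1)/2}Z^j$.

**Step 4: the signal is a sum of divergences.** Let $j\le r$ and $j<m$. Define
$$
\Theta(\mu_0,\mu_1,\mu_2)=\iint K_{\mu_0}(x,y)^j\,q_{\mu_1}(x)\,q_{\mu_2}(y)\,dx\,dy .
$$
Then $Q_j$ is the restriction of $(\nabla_1\!\cdot\!\nabla_2)^m\Theta$ to the diagonal. With $\nabla=\nabla_0+\nabla_1+\nabla_2$ and $\Delta=\nabla\!\cdot\!\nabla$,
$$
2\nabla_1\!\cdot\!\nabla_2=\Delta-2\nabla\!\cdot\!\nabla_0+\Delta_0-\Delta_1-\Delta_2 .
$$
Expanding the $m$-th power writes $Q_j$ as a linear combination, with bounded coefficients, of at most $C$ terms
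$$
\Delta^n\operatorname{div}^a\iint\nabla^a\Delta^b(K^j)\ \Delta^{b_1}q_\mu(x)\,\Delta^{b_2}q_\mu(y)\,dx\,dy,\qquad n+a+b+b_1+b_2=m. \tag{11}
$$

First replace $\nabla^a\Delta^b(K^j)$ by $H_{a,b}$, and call the resulting integral $I(\mu)$. The Leibniz rule, Lemma 2, (9) and (10) give
$$|\nabla^iI|\le Cp^{(j-1)/2}R^j\qquad(0\le i\le a+2n).$$
Since $\Delta^n\operatorname{div}^aI=\operatorname{div}^{a+n}\nabla^nI$, rules (a) and (b) show that this term is $p^{(j-1)/2}O_*(\rho^j)$.

The replacement changes (11) only when $(a,b)=(0,j)$, and then by
$$
j!\,\Delta^n\big((2T)^j\big)\int\Delta^{b_1}q\int\Delta^{b_2}q .
$$
This vanishes unless $b_1=b_2=0$. In that case $n=m-j\ge1$, so (10) and rule (b) apply to the field $\nabla^n(T^j)$ and give the same bound. We conclude that
$$
Q_j=p^{(j-1)/2}\,O_*(\rho^j)\qquad(j\le r,\ j<m). \tag{12}
$$

**Step 5: averaging over $U$.** By (5), (6) and $\int h=0$, every $\gamma$ satisfying (2) has $|v|^2\le V\rho^r$, where
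$$
V(\mu,U)=C\sum_{j=1}^r\rho(\mu)^{-j}\Big|\int\Phi^{\otimes j}h\Big|^2 .
$$
For fixed $\mu$ this is a nonnegative quadratic form on harmonic tensors, with trace at most $C\sum_jQ_j/\rho^j$.

The square of a coordinate of a uniform unit vector in dimension $n$ has $L^s$ norm at most $2s/n$. Here $n\ge cp^m$. Diagonalizing the form and using Minkowski's inequality gives
$$
(\mathbb EV^s)^{1/s}\le Cs\,p^{-m}\sum_{j=1}^r\|Q_j/\rho^j\|_{L^s(\nu)} .
$$
If $r<m$, apply (12) with $l=0$. If $r=m$, apply (8). ∎

### B.2 Proof of Proposition 2

Rescale $k$ so that $\rho(\mu)=1$, and write $K=K_\mu$. Unless indicated otherwise, expectations and $L^s$ norms are taken under $q_\mu$ and its products.

For a Hilbert space valued function $\Psi$, put
$$[\Psi]=\big\|\langle\Psi(x),\Psi(y)\rangle\big\|_2^{1/2}.$$
This is the Schatten 4-norm of the operator $z\mapsto\langle z,\Psi(\cdot)\rangle\in L^2(q_\mu)$. It is therefore a norm, and symmetrization does not increase it. For a constant tensor $B$,
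$$[\Phi^{\otimes j}\otimes B]=\|K^j\|_2^{1/2}|B|.$$
Since $|\Sigma|^2=\iint\langle A_r(x),A_r(y)\rangle^2\,\gamma\otimes\gamma$, condition (2) gives
$$\tfrac12[A_r]^2\le|\Sigma|\le2[A_r]^2.$$
The upper bound now follows from (5) and (6).

For $r=1$ and $\gamma=q_\mu$ we have $|\Sigma|=\|K\|_2=1$. It remains to prove the lower bound for $r\ge2$. Let $\Lambda=\mathbb E\Phi^{\otimes2}$. Then
$$|\Lambda|=\|K\|_2\le1,\qquad|\mathbb E\Phi^{\otimes4}|=\|K\|_4^2\le1.$$
We choose small constants $\delta$ and then $\delta'$, depending only on $r$, and distinguish three cases.

**Case 1: $|\Lambda|\le\delta$.** Take $\gamma=q_\mu$. Interpolation between $L^2$ and $L^{2r}$ gives $\|K\|_r\le\delta^{1/(r-1)}$. By (5) and (6),
$$[A_r]\ge[\Phi^{\otimes r}]-C\delta^{1/(2r-2)}=1-C\delta^{1/(2r-2)}.$$
Fix $\delta$ so that this is at least $1/2$.

**Case 2: $\|\Lambda\|_{\rm op}\ge\delta'$.** Let $z$ be a unit top eigenvector of $\Lambda$, and set $Y=\langle z,\Phi\rangle$. Then $\mathbb EY=0$, $\mathbb EY^2\ge\delta'$ and $\mathbb EY^4\le1$. Hölder's inequality gives $\mathbb E|Y|\ge\delta'^{3/2}$.

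Put $f=\frac12(\operatorname{sign}Y-\mathbb E\operatorname{sign}Y)$ and $a=\mathbb E[f\Phi]$. Then $|f|\le1$, $\mathbb Ef=0$ and $|a|\ge\delta'^{3/2}/2$.

For $0\le t\le1/2$ the density $\gamma_t=(1+tf)q_\mu$ satisfies (2). The generating function of $\Phi$ under $\gamma_t$ has the form $M(z)+tM'(z)$, where $M(0)=1$ and $M'(z)=\langle z,a\rangle+O(z^2)$.

Expanding $1/(M+tM')$ in (3) shows that the Appell tensor $A_r$ at $\gamma_t$ is a polynomial of degree $r$ in $t$. Its leading coefficient is the constant function $(-1)^rr!\,a^{\otimes r}$. This coefficient is a fixed multiple of the $r$-th finite difference with step $1/(2r)$. Hence $[A_r]\ge c|a|^r\ge c$ for one of the values $t=0,\frac1{2r},\dots,\frac12$.

**Case 3: $|\Lambda|>\delta$ and $\|\Lambda\|_{\rm op}<\delta'$.** Take $\gamma=q_\mu$. In the spirit of Diaconis and Freedman (1984), we show that a random projection of $\Phi$ cannot concentrate on $r$ points.

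Let $L(x,y)=\langle\Phi(x),\Lambda\Phi(y)\rangle$, and let $X_0,\dots,X_r$ be independent with law $q_\mu$. Then
$$
\mathbb EL(X_0,X_0)=|\Lambda|^2>\delta^2,\qquad\mathbb EL(X_0,X_0)^2=\langle\mathbb E\Phi^{\otimes4},\Lambda\otimes\Lambda\rangle\le1,
$$
$$
\mathbb EL(X_0,X_1)^2=\operatorname{Tr}\Lambda^4\le\delta'^2 .
$$
By the Paley–Zygmund inequality, $L(X_i,X_i)\ge\delta^2/2$ for all $i$ with probability at least $(\delta^4/4)^{r+1}$. By Chebyshev's inequality we can fix $\delta'$ so small that, with at least half this probability, we also have $|L(X_i,X_j)|\le\delta^2/4$ for all $i\ne j$.

Let $z\sim N(0,\Lambda)$ be independent of the $X_i$. This law exists because $\Lambda$ is trace class. Set $Y_i=\langle z,\Phi(X_i)\rangle$. On the event just described, each difference $Y_i-Y_j$ is conditionally Gaussian with variance at least $\delta^2/2$. Hence, with probability at least $c$, all these differences have absolute value at least $c$.

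By (5), $\langle A_r(X_i),z^{\otimes r}\rangle=P_z(Y_i)$ for a monic polynomial $P_z$ of degree $r$. Lagrange interpolation gives
$$
1=\sum_{i=0}^r\frac{P_z(Y_i)}{\prod_{j\ne i}(Y_i-Y_j)} .
$$
So $\max_i|P_z(Y_i)|\ge c$ with probability at least $c$, and by symmetry $\mathbb EP_z(Y_0)^2\ge c$. On the other hand, Wick's formula gives
$$
\mathbb EP_z(Y_0)^2=\langle\Sigma,\mathbb Ez^{\otimes2r}\rangle\le(2r-1)!!\,|\Lambda|^r\,|\Sigma|\le C|\Sigma| .
$$
Therefore $|\Sigma|\ge c$. ∎

### B.3 Proof of Proposition 3

We first use the linear kernel $\ell(x,y)=\langle x,y\rangle/\sqrt p$ in place of $\sigma^2p^{-1/2}\,\mathrm{rbf}_\sigma$. All centred kernels in this proof depend only on $(x-\mu,y-\mu)$, so we may take $\mu=0$.

Both $\ell$ and $\ell+\mathrm{rbf}_{\sqrt p}$ have $\rho\le C$, and hence $|\Sigma|\le C$ by Proposition 2. We show that $|v|^2\ge cp^{-\lambda(r,m)}$. This also forces $\Sigma\neq0$. Let $\xi(x)=p^{-1/4}x$ be the feature map of $\ell$.

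**Degree $r=m$.** For the kernel $\ell$, formulas (1) and (5) give $v=m!\,p^{-m/4}U$, as required.

**Degree $r<m$.** The kernel $\ell+\mathrm{rbf}_{\sqrt p}$ has the feature map $(\xi,\psi)$. Here $\psi(x)$ is the function $\omega\mapsto e^{\mathrm i\langle\omega,x\rangle}$ in the complex $L^2$ space of $\omega\sim N(0,I/p)$, regarded as a real Hilbert space.

Consider the component of $A_r$ with $r-1$ slots in the $\xi$ factor and the last slot in the $\psi$ factor. Take the part of (3) that is linear in the variable dual to $\psi$. This shows that the component equals $A^\xi_{r-1}\otimes\psi$ plus a polynomial in $x$ of degree at most $r-1$, where $A^\xi$ denotes the Appell tensors of $\xi$. By (1) the polynomial integrates to zero against $h$. Thus (5) and (6) give
$$
|v|\ge t_{r-1}-C\sum_{j<r-1}t_j,\qquad t_j=\Big|\int\xi^{\otimes j}\otimes\psi\ h\Big|=p^{-j/4}\,\big(\mathbb E|\nabla^jf(\omega)|^2\big)^{1/2},
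$$
where $f$ is the Fourier transform of $h$ divided by $\mathrm i^m$:
$$f(\omega)=U(\omega)\int w(\tau)e^{-\tau|\omega|^2/2}d\tau .$$

The function $f$ is a homogeneous harmonic polynomial of degree $m$ times a radial function. It is therefore orthogonal to all polynomials of degree below $m$. In terms of its Hermite components $f_n$,
$$
\mathbb E|\nabla^jf|^2=p^j\sum_{n\ge m}n(n-1)\cdots(n-j+1)\,\mathbb Ef_n^2 .
$$
Consequently $t_{j+1}\ge p^{1/4}t_j$ for $j<m$. For $p\ge C$ it follows that
$$|v|\ge\tfrac12t_{r-1}\ge\tfrac12p^{(r-1)/4}t_0.$$
Finally,
$$
t_0^2\ge\mathbb E\big[U(\omega)^2e^{-2|\omega|^2}\big]=m!\,p^{-m}(1+4/p)^{-p/2-m}\ge cp^{-m}.
$$
Hence $|v|^2\ge cp^{(r-1)/2-m}$.

**Passing to Gaussian kernels.** Fix $p$ and let $\sigma\to\infty$. Then $\sigma^2(\mathrm{rbf}_\sigma-1)\to-|x-y|^2/2$, dominated by $|x-y|^2/2$. The centred version of $\sigma^2p^{-1/2}\,\mathrm{rbf}_\sigma$ therefore converges to $\ell$ in $L^{2r}(q\otimes q)$. In particular $\rho\le C$ for large $\sigma$.

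By (5), $|v|^2$ is a fixed linear combination of integrals of products of $r$ factors $K_0(x_i,y_j)$. Each variable is integrated against $\gamma$ or $h$. We have $\gamma\le2q$ and $|h|\le|x|^mq$, so Hölder's inequality shows that $|v|^2$ converges uniformly over instances. The lower bound on $|v|^2$ thus persists for $\sigma\ge\sigma_0(p,m)$.

When $r=m$ the factor $\sigma^2p^{-1/2}$ can be dropped, because $|v|^2/|\Sigma|$ is invariant under rescaling the kernel. ∎

### B.4 Proof of Lemma 1

The argument is standard; compare Gretton et al. (2012) for degree one and Makigusa (2020) for degree two. Limits are taken with the instance and the kernels fixed.

**Limit law.** The negative part of $\gamma+\varepsilon h$ is at most $\varepsilon^2h^2/\gamma$, and $|h|/\gamma\le2|x-\mu|^m$. Hence, uniformly in $U$,
$$
\big\|(\eta_\varepsilon-\gamma-\varepsilon h)/\gamma\big\|_{L^2(\gamma)}=O(\varepsilon^2). \tag{13}
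$$
In particular, the likelihood ratios of the alternatives have bounded second moments under the null. The alternatives are therefore contiguous to the null.

Let $\Xi(x)$ be the direct sum of all the tensor powers of features that enter the statistic. It has moments of all orders, and the cumulants are continuous polynomials in its mean. By (13), the central limit theorem in Hilbert space and the delta method give
$$
NS\ \Rightarrow\ |\sqrt2\,G+\theta v|^2,\qquad G\sim N(0,\Sigma).
$$

**Critical value.** We use the theorem of Hoeffding (1951). If a real $n\times n$ array $a$ has zero row and column sums and $\max a_{ij}^2=o(n^{-1}\sum a_{ij}^2)$, then $\sum_ia_{i\pi(i)}$ is asymptotically normal for a uniform permutation $\pi$. Its variance is $(n-1)^{-1}\sum a_{ij}^2$.

Under the null, apply this conditionally on the data to each linear functional of the difference of the two permuted means of $\Xi$. For functionals of positive variance the condition holds because $\Xi$ has all moments, and the others vanish. The variance formula also bounds the component outside any finite-dimensional subspace, which gives tightness.

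By the delta method, the permutation law of $NS$ converges in probability to the law of $2|G|^2$. Since $\Sigma\ne0$, this law has a continuous distribution function that is strictly increasing on $(0,\infty)$. The critical value therefore converges in probability to its $(1-\alpha)$-quantile. By contiguity the same holds under the alternatives.

**Independence.** Estimate (13) holds equally for $\gamma_1\otimes\gamma_2$ and $h_1\otimes h_2$. The cross cumulant vanishes at the product of the empirical marginals. Expanding around that product shows that the empirical cross cumulant equals the empirical cross-covariance of $A_{r_1}(X_1)$ and $A_{r_2}(X_2)$, up to $O_P(1/N)$.

This holds both before and after a random permutation. The preceding argument applies again, with $G$ in place of $\sqrt2\,G$.

**Limiting power.** After rescaling, the limiting power is $\mathbb P(|G+u|^2>t_\alpha)$. Here $G$ has covariance of norm one, $t_\alpha$ is the $(1-\alpha)$-quantile of $|G|^2$, and $|u|^2\asymp\theta^2|v|^2/|\Sigma|$. We have
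$$|G+u|^2=|G|^2+2\langle G,u\rangle+|u|^2,\qquad \operatorname{Var}|G|^2=2,\qquad\operatorname{Var}\langle G,u\rangle\le|u|^2.$$
By Chebyshev's inequality, the power exceeds $\beta$ when $|u|\ge C$.

For small $u$, let $\lambda_i$ be the eigenvalues of the covariance of $G$. Then
$$|\mathbb Ee^{\mathrm it|G|^2}|=\prod_i(1+4t^2\lambda_i^2)^{-1/4}\le(1+4t^2)^{-1/4}.$$
The inequality of Esseen (1966) states that $\sup_a\mathbb P(|Y-a|\le\delta)\le C\delta\int_{|t|\le1/\delta}|\mathbb Ee^{\mathrm itY}|\,dt$. It gives $\mathbb P\big(\big||G|^2-t_\alpha\big|\le\delta\big)\le C\sqrt\delta$.

By Markov's inequality, the power is at most $\alpha+C\sqrt\delta+(2|u|+|u|^2)/\delta$. This is below $\beta$ once $\delta$ and then $|u|$ are small enough. ∎

### B.5 Proof of Theorem 1, Theorem 2 and Theorem 3

**Theorem 2.** Terms with a constant kernel vanish and can be discarded. A statistic with no remaining terms never rejects.

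At most $rJ$ terms remain. Apply Proposition 1 to each, with its own degree $j\le r$, and recall that $\lambda(j,m)\ge\lambda(r,m)$. Markov's inequality with $s=\log(8rJ)$ and a union bound show that, with probability at least $7/8$, every term has
$$
V(\mu,U)\le V_0:=C(\log8J)^Cp^{-\lambda(r,m)} .
$$
Since $\mathbb E_\nu|\mu|=p$, we also have $|\mu|\le2p$ with probability at least $1/2$. Fix $(\mu,U)$ satisfying both conditions.

Consider one statistic $S_i$, and let $\rho^{(j)}$ be the value of $\rho(\mu)$ for its term of degree $j$. Let $j_*$ maximize $(\rho^{(j)})^j$, and denote the maximum by $\rho_*$. Choose $\gamma_i$ by applying Proposition 2 to the term $j_*$.

The noise of that term is a diagonal block of $\Sigma$, so $|\Sigma|\ge c\rho_*>0$. The squared signals of the terms add, so $|v|^2\le rV_0\rho_*$. Lemma 1 now gives the claim. If $r=1$, Proposition 2 allows $\gamma_i=q_\mu$.

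Finally, take $r=1$, a nonconstant radial kernel and $\gamma=q_\mu$. The ratio $|v|^2/|\Sigma|=|v|^2/\rho$ does not depend on $\mu$. It does not depend on the unit tensor $U$ either, because it is a rotation invariant quadratic form and harmonic tensors form an irreducible representation of $O(p)$. Hence it is at most $\mathbb EV\le Cp^{-\lambda(1,m)}$, and Lemma 1 applies. ∎

**Theorem 1.** The lower bound for degree at most $r$ is Theorem 2 with $J=1$. The upper bound follows from Proposition 3 and Lemma 1.

For arbitrary tests we use the mixture method (Ingster and Suslina, 2003). Take $\mu=0$ and $\gamma=q$. Let $L_N$ be the likelihood ratio averaged over a uniform unit harmonic tensor $U$. By (13), under the null,
$$
\lim_{N\to\infty}\mathbb EL_N^2=\mathbb E_{U,U'}\exp\Big(\theta^2\int\frac{h_Uh_{U'}}q\Big),
$$
where $U'$ is an independent copy of $U$.

We have $\int h_U^2/q\le\int U(x)^2q\le2^mm!$. For fixed $U'$, the exponent is therefore a linear form in $U$ of norm at most $C\theta^2$. A uniform unit vector in dimension $n$ satisfies $\mathbb Ee^{\langle a,U\rangle}\le e^{|a|^2/(2n)}$. So the limit is at most $\exp(C\theta^4p^{-m})$.

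The power of a level $\alpha$ test, averaged over $U$, is at most $\alpha+(\mathbb EL_N^2-1)^{1/2}$. When $\theta^2\le cp^{m/2}$, its limit superior is thus below $\beta$. By Fatou's lemma, some $U$ has $\liminf_N\text{power}<\beta$. ∎

**Theorem 3.** By (4),
$$
\frac{|v|^2}{|\Sigma|}=\frac{|v_1|^2}{|\Sigma_1|}\cdot\frac{|v_2|^2}{|\Sigma_2|}.
$$
The upper bound follows from Lemma 1 and Proposition 3, applied to each factor.

For the lower bound we may assume that neither kernel is constant, since otherwise the statistic vanishes. As in the proof of Theorem 2, Propositions 1 and 2 provide for each $i$ an instance with $\Sigma_i\ne0$ and
$$|v_i|^2\le Cp_i^{-\lambda(r_i,m_i)}|\Sigma_i|.$$
Lemma 1, applied to this pair of instances, completes the proof. ∎
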